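# How Often Must the Regularizer Be Evaluated in Distributed Online Composite Optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed composite mirror descent algorithm of Yuan, Hong, Ho and Xu obtains average regret $O(1/\sqrt T)$ by accurately solving a subproblem involving the regularizer in each of $T$ rounds. We ask how much access to the regularizer this rate requires, counting oracle calls but not arithmetic. For convex Lipschitz problems in dimension $d$, an expected total of $O(d^2\ln T)$ exact values of the regularizer per node suffices, even against adversarial losses. For a fixed network and $T$ at least polynomial in $d$, this count is optimal up to a factor $\ln d$. In contrast, meeting the original accuracy schedule deterministically takes $\Omega(\sqrt T)$ evaluations already in dimension one. We also consider a budget of $N\le T/2$ calls and an $L$-smooth regularizer on a Euclidean ball of dimension $\Omega(N\ln 2N)$. There every algorithm has average regret $\Omega(1/\sqrt T+\min\{L/N,1/\sqrt N\})$, even if each call solves a composite problem exactly. This bound is tight for a single node.

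## I. Introduction

Many estimation and learning tasks on networks combine changing local data with a fixed penalty that encodes structure. Yuan, Hong, Ho and Xu [1] model them by the online problem

$$\min_{x\in\mathcal K}\ \sum_{t=1}^T\sum_{i=1}^m f_{i,t}(x),\qquad f_{i,t}=\ell_{i,t}+r,$$

where $\ell_{i,t}$ is the loss of node $i$ in round $t$ and $r$ is the regularizer. Their algorithm ODCMD extends composite mirror descent [2] to networks. In every round each node computes

$$\arg\min_{x\in\mathcal K}\ \langle g_{i,t},x\rangle+r(x)+\tfrac1\eta V_\omega(x,x_{i,t})\tag{1}$$

and averages the result with its neighbors. They allow an error $\rho_t$ in the objective of (1), and prove average regret $O(1/\sqrt T)$ when $\rho_t=O(t^{-3/2})$. Thus one function $r$ is processed $T$ times, with growing accuracy. We study how far this work can be reduced.

For time-invariant objectives much is known. Gradient sliding [3] reduces the number of calls to one term of a sum. A convex function can be minimized from nearly $d^2$ values [4], [5], and nearly quadratic lower bounds were found recently [6]; see also [7]. These results concern a single fixed minimizer. For adversarial losses, the effect of per-step errors is analyzed in [8]. The projection-free methods [9], [10] reach average regret $O(1/\sqrt T)$ with separation or membership oracles, but their bounds on the number of calls are at least linear in $T$. Tradeoffs for a total budget of linear optimization calls appear in [11]. We know of no earlier method that has the optimal adversarial rate with a total number of calls logarithmic in $T$.

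The contributions are as follows.

- We replace (1) by a step that uses $O(d^2\ln T)$ values of $r$ over the whole run and keeps the rate $O(1/\sqrt T)$ (Theorem 1). No single step is required to be accurate. Instead, the signed errors have a small sum at every comparator. The same method handles an unknown constraint set (Corollary 2).
- We show that $\Omega(d^2\ln T/\ln d)$ values are necessary once $T$ is at least polynomial in $d$ (Theorem 2). The accuracy schedule of [1] is exponentially more expensive: deterministic implementations need $\Omega(\sqrt T)$ calls for $d=1$ (Proposition 1).
- We determine the single-node tradeoff between calls and regret in high dimension (Theorem 3). The lower bound holds on every network, and for an oracle that solves the time-invariant problem in one call.

Section II fixes the model. Section III treats value and subgradient oracles, Section IV treats the stronger oracle, and Section V concludes.

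*Notation and Terminology:* We write $[m]=\{1,\dots,m\}$, $\|\cdot\|_*$ for the dual of a norm $\|\cdot\|$, and $\mathbb B_R$ for the centered Euclidean ball of radius $R$. The standard basis vectors are $e_i$. A convex body is a compact convex set with nonempty interior. The constants $c,C$ in theorems, and those hidden in counts of oracle calls, are absolute.

## II. Problem Setting

### A. The Problem

In round $t$, node $i$ plays $x_{i,t}\in\mathcal K$ and then learns $\ell_{i,t}$, including a subgradient $g_{i,t}$ at $x_{i,t}$. It communicates over a graph with weight matrix $P(t)$. With $x^\star$ a best fixed decision, the average regularized regret of node $j$ is

$$\overline{\mathrm{Reg}}_j(T)=\frac1T\sum_{t=1}^T\sum_{i=1}^m\big(f_{i,t}(x_{j,t})-f_{i,t}(x^\star)\big).$$

### B. Oracle Models

The regularizer is fixed in advance and is accessible only through oracles.

- *Value oracle:* given $x$, it returns $r(x)$.
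- *Subgradient oracle:* given $x$, it returns an element of $\partial r(x)$.
- *Minimization oracle:* it accepts either a point $x\in\mathcal K$ or a continuous strictly convex function $h$ on $\mathcal K$. In the second case it sets $x=\arg\min_{\mathcal K}(h+r)$. It returns $x$, $r(x)$ and a subgradient at $x$.

An exact solution of (1) is one call to the minimization oracle. Answers and arithmetic are exact, and only calls are counted. The lower bounds allow randomization and unlimited communication.

### C. Assumptions

The following assumptions, taken from [1], are used in Theorem 1.

**Assumption 1.** Each $P(t)$ is doubly stochastic. Its diagonal entries and its positive entries are at least $\zeta>0$. For every $k\ge0$, the union of the graphs of rounds $kB+1,\dots,(k+1)B$ is strongly connected.

**Assumption 2.** The known set $\mathcal K\subset\mathbb R^d$ is a convex body of diameter at most $D$. The losses are convex and $G_\ell$-Lipschitz, with $\|g_{i,t}\|_*\le G_\ell$. The regularizer is convex and $G_r$-Lipschitz on $\mathcal K$, with $G_r>0$ known. We put $G=G_\ell+G_r$.

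**Assumption 3.** The function $\omega$ is differentiable and $\sigma$-strongly convex on $\mathcal K$. The divergence $V_\omega(u,x)=\omega(u)-\omega(x)-\langle\nabla\omega(x),u-x\rangle$ is convex in $x$.

Assumption 3 holds for $\omega=\frac12\|\cdot\|_2^2$. Under Assumption 1, [12, Corollary 1] gives

$$\big|[P(t)\cdots P(s)]_{ij}-1/m\big|\le\vartheta\kappa^{t-s},\tag{2}$$

where $\vartheta=(1-\zeta/(4m^2))^{-2}$ and $\kappa=(1-\zeta/(4m^2))^{1/B}$.

## III. Value and Subgradient Oracles

### A. Algorithm LazyODCMD

Each node performs (1) with an upper model of $r$ built from stored values. A supporting hyperplane of the model can lie above $r$ in some places and below it in others. A subroutine, which we call the *ledger*, chooses evaluation points so that these discrepancies cannot accumulate anywhere.

We describe the ledger for convex bodies $E\subseteq Q_0\subset\mathbb R^{n-1}$, of which only $Q_0$ is known.

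- A *test* of $z\in\operatorname{int}Q_0$ reports whether $z\in E$. If so, $z$ is *verified*.
- A failed test supplies a *cut*, an affine function $\chi$ with $\chi\le0$ on $E$ and $\chi(z)>0$.
- An *offer* is a pair $(\psi,\bar\lambda)$, where $\bar\lambda>0$ and $\psi$ is affine and nonnegative at all points verified so far.

Identify affine functions with vectors in $\mathbb R^n$ through $\psi(z)=\langle\psi,(z,1)\rangle$. Let $\mathcal C(Q)=\{s(z,1):s\ge0,\ z\in Q\}$. Testing $s(z,1)$ means testing $z$.

**Algorithm 1: Ledger with tolerance $\varepsilon>0$.** Start with $Q=Q_0$ and the constant function $S=\varepsilon$. Repeat the following *phase*. Whenever a test fails, replace $Q$ by $Q\cap\{\chi\le0\}$ and begin a new phase at once.

1. Let $\mu$ and $\Sigma$ be the mean and covariance of the density proportional to $e^{-\langle S,\xi\rangle}$ on $\mathcal C(Q)$. Put $|v|=(v^\top\Sigma v)^{1/2}$ and $w=0$.
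2. Test the $2n$ points $\mu\pm\frac14\Sigma^{1/2}e_i$.
3. While $|w|<1/32$, run the following *segment*.
   - Test $\mu-8\Sigma w$, and set $\delta=0$.
   - Wait for an offer $(\psi,\bar\lambda)$. Accept the largest weight $\lambda\in[0,\bar\lambda]$ with $|\delta+\lambda\psi|\le1/(32\sqrt n)$, and add $\lambda\psi$ to both $\delta$ and $S$. Repeat until $|\delta|=1/(32\sqrt n)$.
   - Add $\delta$ to $w$.

All nodes start at a common point $x_1\in\mathcal K$. After one evaluation we may assume $r(x_1)=0$, so $|r|\le H:=G_rD$ on $\mathcal K$. Each node runs its own ledger with $n=d+2$ and

$$Q_0=\mathcal K\times[-H,2H],\qquad E=\{(u,h)\in Q_0:h\ge r(u)\}.$$

A test costs one value of $r$. If the node has evaluated $r$ at $z_1,\dots,z_k\in\mathcal K$, its model is

$$\bar r(x)=\min_{\alpha}\Big\{\sum_l\alpha_l r(z_l)+G_r\Big\|x-\sum_l\alpha_lz_l\Big\|\Big\},$$

where $\alpha$ ranges over probability vectors. The model is convex and $G_r$-Lipschitz. It satisfies $\bar r\ge r$ on $\mathcal K$, with equality at each $z_l$.

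**Algorithm 2: LazyODCMD, node $i$, round $t$.**

1. Play $x=x_{i,t}$ and receive $g=g_{i,t}$. Set $\bar\lambda=1$ and $y_{i,t}=0$.
2. While $\bar\lambda>0$, do the following.
   - Run the ledger until it waits for an offer.
   - Solve (1) with the current $\bar r$ in place of $r$. This gives $v\in\mathcal K$ and $p\in\partial\bar r(v)$ with
   $$\big\langle g+p+\tfrac1\eta(\nabla\omega(v)-\nabla\omega(x)),\,u-v\big\rangle\ge0\quad\text{for all }u\in\mathcal K.\tag{3}$$
   - Put $a(u)=\bar r(v)+\langle p,u-v\rangle$ and $\psi(u,h)=h-a(u)$. Offer $(\psi,\bar\lambda)$.
   - If weight $\lambda$ is accepted, add $\lambda v$ to $y_{i,t}$ and subtract $\lambda$ from $\bar\lambda$.
3. Set $x_{i,t+1}=\sum_j[P(t)]_{ij}\,y_{j,t}$.

The offers are legitimate, since $a(u)\le\bar r(u)=r(u)\le h$ at every verified point $(u,h)$.

### B. Main Convergence Results

**Theorem 1.** Let Assumptions 1–3 hold, let $\eta,\varepsilon>0$, and put $\Lambda=\ln(2+G_rDT/\varepsilon)$. For every loss sequence, even one chosen adaptively, and every node $j$, Algorithm 2 satisfies

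$$\overline{\mathrm{Reg}}_j(T)\le\frac{mV_\omega(x^\star,x_1)}{\eta T}+\frac{m\eta}{\sigma}\Big(\frac{G_\ell^2}{2}+G_rG+\frac{2m\vartheta G^2}{1-\kappa}\Big)+\frac{m\varepsilon}{T}.\tag{4}$$

It can be implemented in either of two ways.

(a) Deterministically, with $O(d^2\Lambda)$ values and $O(d\Lambda)$ subgradients of $r$ per node in total.

(b) With values only, using $O(d^2\Lambda)$ per node in expectation. Then (4) holds with probability one.

**Remark 1.** Only the last term of (4) is due to the limited access to $r$. The same proof gives the other terms for exact steps. Our network term has one more factor $m$ than that of [1], because we sum (2) over a row.

**Theorem 2.** Let $d\ge4$, $\mathcal K=\mathbb B_1$ and $0<\varepsilon_0\le d^{-C}$. Consider an algorithm that uses only the value oracle. Suppose that $\mathbb E\,\overline{\mathrm{Reg}}_1(T)\le m\varepsilon_0$ whenever the losses vanish and $r$ is convex and 1-Lipschitz in the Euclidean norm. Then for some such $r$, the expected number of calls in the network is at least

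$$c\,d^2\,\frac{\ln(1/\varepsilon_0)}{\ln d}.$$

Take $\eta=1/\sqrt T$ and $\varepsilon=1$ in Theorem 1, and $\varepsilon_0$ of order $1/\sqrt T$ in Theorem 2. This gives the following.

**Corollary 1.** Fix a network satisfying Assumption 1, and consider convex 1-Lipschitz losses and regularizers on the Euclidean unit ball. An expected $O(d^2\ln T)$ values per node suffice for average regret $O(1/\sqrt T)$, with a constant independent of $d$. For $T$ larger than a fixed polynomial in $d$, this rate requires $\Omega(d^2\ln T/\ln d)$ values in the network.

**Remark 2.** Theorem 2 is an offline statement. The nearly quadratic order, and the idea of hiding the average slope of a maximum of affine functions, are due to Kerger [6]; see also [7]. We include a proof because we need the factor $\ln(1/\varepsilon_0)$ for randomized algorithms. The new conclusion is that changing losses raise the worst-case count by at most a factor $O(\ln d)$.

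### C. Discussions

*Per-step accuracy.* No better deterministic solver for (1) could give these counts under the schedule of [1].

**Proposition 1.** Let $m=d=1$, $\mathcal K=[0,1]$, $\omega(x)=x^2/2$, $\eta=T^{-1/2}$, $\rho_t=t^{-3/2}$ and $T\ge1024$. Consider a deterministic implementation of ODCMD from values and subgradients. If it meets the tolerances for all convex 1-Lipschitz $r$ and 2-Lipschitz losses, then it makes at least $\frac12\lfloor\sqrt T/32\rfloor$ calls on some instance.

*Proof.* Take $r(x)=x^2/2$, with loss $2x$ for $t\le T/2$ and $-2x$ afterwards. Divide $[0,1]$ into $\lfloor\sqrt T/32\rfloor$ equal closed intervals. With fewer calls than claimed, some interval $[b,b']$ contains no query. Replace $r$ on it by its chord, whose slope is $s=(b+b')/2\ge b+16\eta$. The run is unchanged.

For $t>T/4$, strong convexity puts the output within $\sqrt{2\eta\rho_t}\le4/T$ of the exact step. Hence the second half of the run starts in $[0,4/T]$. The iterate then advances by between $\eta/2$ and $3\eta$ per round while it is below $1-2\eta$. So $x_t\in[b,b+3\eta]$ for some $t>T/2$.

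In that round the exact steps for the two regularizers satisfy $y=x_t+\eta(2-y)\le b+5\eta$ and $\tilde y=x_t+\eta(2-s)$. Thus $y-\tilde y=\eta(s-y)\ge11/T$, and no output is within $4/T$ of both. ∎

*Unknown constraints.* The ledger also applies to projection-free learning.

**Corollary 2.** Let $m=1$ and $r=0$, with convex losses and $\|g_t\|_2\le G_\ell$. Let $\mathcal K$ be an unknown convex body with $\mathbb B_{\underline R}\subseteq\mathcal K\subseteq\mathbb B_{\overline R}$, where the radii are known. A deterministic algorithm plays only points of $\mathcal K$ and has cumulative regret at most $G_\ell\overline R(\sqrt T+1)$. With $\Lambda'=\ln(2T\overline R/\underline R)$, it uses $O(d^2\Lambda')$ membership tests and $O(d\Lambda')$ strictly separating hyperplanes in total.

The proof follows that of Theorem 1.

### D. Proof of Theorem 1

The first lemma is the guarantee of the ledger.

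**Lemma 1.** Suppose that every offer satisfies $\psi\le U$ on $E$, where $U>0$, and that the total accepted weight is at most $T$. Put

$$\Gamma=1+\ln\frac{\operatorname{vol}Q_0}{\operatorname{vol}E}+n\ln\Big(1+\frac{UT}{\varepsilon}\Big).$$

Then Algorithm 1 is well defined, and $S\ge0$ on $E$ at all times. It makes $O(n\Gamma)$ tests and $O(\Gamma)$ cuts, and it accepts all but $O(n\Gamma)$ offers in full.

*Proof.* See Appendix A.

The second lemma recovers the usual one-step inequality, up to errors with a small sum.

**Lemma 2.** Under Assumptions 2 and 3, Algorithm 2 can be implemented with the counts in Theorem 1. Writing $x,y,g$ for $x_{i,t},y_{i,t},g_{i,t}$, we have $y\in\mathcal K$ and $\|y-x\|\le\eta G/\sigma$. For all $u\in\mathcal K$,

$$\langle g,y-u\rangle+r(y)-r(u)\le\frac{V_\omega(u,x)-V_\omega(u,y)-V_\omega(y,x)}{\eta}+\mathcal E_{i,t}(u),\tag{5}$$

where $\sum_{t=1}^T\mathcal E_{i,t}(u)\le\varepsilon$.

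*Proof.* See Appendix B.

The rest of the argument follows [1]. Strong convexity gives $\langle g,x-y\rangle-V_\omega(y,x)/\eta\le\eta G_\ell^2/(2\sigma)$. Also $r(x)\le r(y)+\eta G_rG/\sigma$. Hence (5) yields

$$f_{i,t}(x_{i,t})-f_{i,t}(u)\le\frac{V_\omega(u,x_{i,t})-V_\omega(u,y_{i,t})}{\eta}+\frac\eta\sigma\Big(\frac{G_\ell^2}2+G_rG\Big)+\mathcal E_{i,t}(u).$$

By Assumptions 1 and 3, $\sum_iV_\omega(u,x_{i,t+1})\le\sum_iV_\omega(u,y_{i,t})$. The divergence terms therefore telescope when summed over $i$ and $t$. Finally,

$$x_{i,t+1}=x_1+\sum_{s\le t}\sum_l[P(t)\cdots P(s)]_{il}\,(y_{l,s}-x_{l,s}),$$

so (2) gives $\|x_{i,t}-x_{j,t}\|\le2m\vartheta\eta G/(\sigma(1-\kappa))$. Replacing $f_{i,t}(x_{i,t})$ by $f_{i,t}(x_{j,t})$ costs at most $G$ times this distance. Taking $u=x^\star$ proves (4). ∎

*Proof of Corollary 2.* Run the ledger with $E=\mathcal K$, $Q_0=\mathbb B_{\overline R}$ and $\varepsilon=G_\ell\overline R$. Start at $0$, and let $\mathcal P\subseteq\mathcal K$ be the convex hull of $0$ and the verified points. In Step 2 of Algorithm 2, let $v$ be the Euclidean projection of $x-\eta g$ onto $\mathcal P$. Offer $\psi(u)=\langle p,v-u\rangle$, where $p=(x-\eta g-v)/\eta$.

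Then $\psi\ge0$ on $\mathcal P$. Since $\mathcal P$ only grows, $x\in\mathcal P$ in every round. So $\|p\|_2\le G_\ell$, and Lemma 1 applies with $U=2G_\ell\overline R$. Expanding squares gives

$$\langle g,x-u\rangle+\psi(u)\le\frac{\|u-x\|_2^2-\|u-v\|_2^2}{2\eta}+\frac{\eta G_\ell^2}{2}.$$

Average with the accepted weights and sum over rounds. Now use $S(u)\ge0$ for $u\in\mathcal K$, and take $\eta=\overline R/(G_\ell\sqrt T)$. ∎

### E. Proof of Theorem 2

All norms here are Euclidean. Put $k=\lfloor d/2\rfloor$ and ignore a spare coordinate, so that $x=(p,z)\in\mathbb R^k\times\mathbb R^k$. Let $A=(a_1,\dots,a_k)$ consist of independent standard Gaussian vectors in $\mathbb R^k$, each conditioned on $\|a_i\|\le2\sqrt k$. Bars denote averages over $i$. Define

$$f_A(p,z)=\max_i\big(\langle a_i,p\rangle+z_i\big)-\bar z+|\bar z|+\varphi(\|p\|)+2k,$$

where $\varphi(s)=s^2/2$ on $[0,3\sqrt k]$ and $\varphi$ continues along its tangent afterwards.

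With $s_i=\langle a_i,p\rangle+z_i$ and $f_A^*=2k-\|\bar a\|^2/2\ge0$, we have

$$f_A-f_A^*=\big(\max_is_i-\bar s\big)+|\bar z|+\big(\langle\bar a,p\rangle+\varphi(\|p\|)+\tfrac12\|\bar a\|^2\big).$$

The last bracket is convex and equals $\frac12\|p+\bar a\|^2$ when $\|p+\bar a\|\le1$. All three terms are nonnegative. They vanish at the point $x_A$ given by $p=-\bar a$ and $z_i=\langle\bar a-a_i,p\rangle$.

Let $\beta=k^{-24}/2$ and $Z_A=\{f_A\le f_A^*+\beta\}$. On $Z_A$,

$$\Big\|kp+\sum_ia_i\Big\|\le k^{-11}.\tag{6}$$

On $Z_A$ we also have $|z_i|\le|s_i-\bar s|+|\bar z|+|\langle a_i-\bar a,p\rangle|\le14k$. With $M=17k^2$, it follows that $Z_A\subseteq\mathbb B_M$. Moreover, $f_A$ is convex and $M$-Lipschitz.

**Lemma 3.** An algorithm that makes at most $q=\lfloor k^2/2\rfloor$ evaluations of $f_A$ outputs a point of $Z_A$ with probability at most $1/(4k^2)$.

*Proof.* See Appendix C.

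*Nesting.* Put $\theta=\beta/(8M)$, $\nu=\theta/M^2$ and $\gamma=\nu\theta/M$. For independent copies $A_1,\dots,A_J$, set $R_{J+1}=0$ and

$$R_l(x)=\max\Big\{f_{A_l}(x),\ f_{A_l}^*+\theta+\gamma R_{l+1}\Big(\frac{x-x_{A_l}}{\nu}\Big)\Big\}.$$

We claim that $R_l$ is nonnegative, convex and $M$-Lipschitz, has $R_l(0)\le M$, and has a minimizer in $\mathbb B_M$. Assume this for $R_{l+1}$. The first three properties then pass to $R_l$ directly.

The second branch is at most $f_{A_l}^*+2\theta+\theta\|x-x_{A_l}\|$. On $Z_{A_l}$ this is at most $f_{A_l}^*+\beta/2$. Outside $Z_{A_l}$, convexity gives $f_{A_l}-f_{A_l}^*\ge\max\{\beta,\ \beta\|x-x_{A_l}\|/(2M)\}$. Hence

$$R_l=f_{A_l}\ \text{ outside }Z_{A_l},\qquad \min R_l\le f_{A_l}^*+\beta/2,\tag{7}$$

and $R_l(0)\le2k+1\le M$.

If $\|x-x_{A_l}\|\le\nu M$, then $f_{A_l}(x)\le f_{A_l}^*+\theta$, so the second branch attains the maximum. A minimizer of $R_{l+1}$ in $\mathbb B_M$ therefore gives a minimizer of $R_l$ in $Z_{A_l}$. This proves the claim, and also

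$$R_l(x)-\min R_l\ge\gamma\Big(R_{l+1}\Big(\frac{x-x_{A_l}}\nu\Big)-\min R_{l+1}\Big).\tag{8}$$

Write $x^{(1)}=x$ and $x^{(l+1)}=(x^{(l)}-x_{A_l})/\nu$. Say that $x$ *reaches level $l$* if $x^{(j)}\in Z_{A_j}$ for all $j\le l$. By (7) and (8), every $\gamma^J$-minimizer of $R_1$ reaches level $J$.

*Counting calls.* Take $r(x)=R_1(Mx)/M^2$, and rescale queries accordingly. Choose the largest $J$ with $2M^2\varepsilon_0\le\gamma^J$. For $C$ large enough, $J\ge c'\ln(1/\varepsilon_0)/\ln d$ with an absolute $c'>0$. Append the average decision of node 1 as a final query. By Jensen's and Markov's inequalities, it reaches level $J$ with probability at least $1/2$.

Let $N_l$ be the index of the first query reaching level $l$, with $N_0=1$ and $N_l=\infty$ if there is none. By (7), the answer at a point not reaching level $l$ is determined by $A_1,\dots,A_{l-1}$ and one value of $f_{A_l}$. In particular, the run up to the choice of query $N_{l-1}$ depends only on the algorithm's random seed and on $A_1,\dots,A_{l-1}$.

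Condition on these. From query $N_{l-1}$ until level $l$ is reached, the run can be simulated with one evaluation of $f_{A_l}$ per query. Lemma 3 and a union bound over $q+1\le k^2$ points give

$$\Pr(N_{l-1}<\infty,\ N_l\le N_{l-1}+q)\le1/4.$$

Thus $\Pr(N_J<\infty,\ N_l-N_{l-1}>q)\ge1/4$ for every $l$. The expected number of calls is at least $Jq/4$, and some realization of $r$ attains this bound. ∎

## IV. Minimization Oracle

### A. Main Convergence Results

The next theorem shows that some polynomial dependence on $d$ in Theorem 1 is unavoidable, even for smooth regularizers and the strongest oracle. In this section $\mathcal K=\mathbb B_1$, norms are Euclidean, and the losses and $r$ are convex and 1-Lipschitz on $\mathbb R^d$. The gradient of $r$ is $L$-Lipschitz, where $L$ is known and $L=\infty$ means that no smoothness is assumed.

**Theorem 3.** Let $N\ge1$ and $T\ge2N$, and put

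$$\mathcal R=\frac1{\sqrt T}+\min\Big\{\frac LN,\frac1{\sqrt N}\Big\}.$$

(a) Let $d\ge4N+1024N\ln(4N)$. Every algorithm with at most $N$ minimization calls in the network has $\mathbb E\,\overline{\mathrm{Reg}}_1(T)\ge c\,m\mathcal R$ for some regularizer and some loss sequence fixed in advance.

(b) For $m=1$ and every $d$, a deterministic algorithm with $N$ subgradient calls has $\overline{\mathrm{Reg}}_1(T)\le C\mathcal R$.

**Remark 3.** For a single node in high dimension and $L\ge1$, the rate $O(1/\sqrt T)$ therefore takes $\Theta(\min\{L\sqrt T,T\})$ calls. Without smoothness, the $T$ subproblems of ODCMD are optimal in order. With smoothness, the $O(\sqrt L\,T^{1/4})$ gradients that suffice for a time-invariant loss [3] do not suffice online.

### B. Proof of Theorem 3

*(a)* Give all nodes the same loss. The term $1/\sqrt T$ follows from $r=0$ and losses $\pm\langle e_1,x\rangle$ with independent random signs. For the other term, we may decrease $L$ so that $L\le\sqrt N$. As in [11], the argument exploits stretches of rounds without an oracle call.

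Use $2N$ blocks of length $\tau=\lfloor T/(2N)\rfloor$, followed by zero losses. Draw a uniformly random orthonormal system $v_1,w_1,\dots,v_{2N},w_{2N}$. Put $\alpha=1/(2\sqrt N)$ and $b_j=(v_j-w_j)/\sqrt2$. The loss in block $j$ is $(\alpha-\langle v_j,x\rangle)_+$. Define

$$r_j(x)=\phi\big(\operatorname{dist}(x,C_j)\big),\qquad C_j=\{x:\langle b_i,x\rangle\le\alpha/8\text{ for all }i\le j\},$$

where $\phi(s)=Ls^2/2$ for $s\le1/L$ and $\phi(s)=s-1/(2L)$ afterwards. The regularizer is $r=r_{2N}$. It is the Moreau envelope of a distance function, so it is convex, 1-Lipschitz and $L$-smooth. All costs are nonnegative, and the unit vector $\alpha\sum_j(v_j+w_j)$ has cost zero in every round.

Call a round of block $j$ *costly* if node 1's decision $x$ has $\langle w_j,x\rangle\le\alpha/8$. In such a round, either $\langle v_j,x\rangle\le\alpha/2$ or $\langle b_j,x\rangle\ge\alpha/4$. So the loss plus the regularizer is at least

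$$\min\{\alpha/2,\ \phi(\alpha/8)\}=L/(512N).$$

Assign each call to the block of the next decision. Consider an auxiliary run, also limited to $N$ calls, in which calls of block $j$ are answered using $r_j$. The point $x$ returned by such a call depends only on the seed and the first $j$ pairs. For $i>j$, the spherical cap bound gives

$$\Pr(\langle b_i,x\rangle\ge\alpha/8)\le\pi:=e^{-(d-4N)/(512N)}\le1/(16N^2).$$

Suppose that none of these events occurs. Then $r=r_j$ near each returned point. Since $r\ge r_j$ everywhere, each answer is also correct for $r$. So the two runs agree through the last block, except with probability at most $2N^2\pi$.

In the auxiliary run, at least $N$ blocks contain no call. A decision of block $j$ made before any call of that block depends only on the seed, the earlier pairs and $v_j$. By the cap bound, a given round is of this kind and not costly with probability at most $\pi$. The expected number of costly rounds in the true run is therefore at least

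$$N\tau-2N\tau\pi-2N\tau\cdot2N^2\pi\ \ge\ N\tau/2\ \ge\ T/8.$$

Hence $\mathbb E\,\overline{\mathrm{Reg}}_1(T)\ge mL/(4096N)$ for some realization of the system.

*(b)* Use at most $N$ blocks of lengths $\tau_j\le\tau=\lceil T/N\rceil$. In block $j$, query a subgradient of $r$ at an anchor $z_j$, starting from $z_1=0$. Put $h_t=g_t+\nabla r(z_j)$, and let $\theta_j$ be the sum of $h_t$ over the block. The next anchor $z_{j+1}$ is the projection of $z_j-\eta\theta_j$ onto $\mathcal K$. For $u\in\mathcal K$,

$$\langle\theta_j,z_{j+1}-u\rangle+\frac{\|z_{j+1}-z_j\|^2}{2\eta}\le\frac{\|u-z_j\|^2-\|u-z_{j+1}\|^2}{2\eta}.\tag{9}$$

Playing $z_j$ throughout block $j$ gives cumulative regret at most $1/(2\eta)+2\eta\tau T$. For the best $\eta$ this is $O(T/\sqrt N)$.

For finite $L$, take instead $\eta=\min\{T^{-1/2},1/(2L\tau)\}$. Within block $j$, start at $z_j$ and run projected online gradient descent with step $2\eta$ on

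$$q_t(x)=\langle h_t,x\rangle+\tfrac L2\|x-z_j\|^2.$$

Each step increases $\|x_t-z_j\|$ by at most $4\eta$, so $\|\nabla q_t(x_t)\|\le2+4L\eta\tau\le4$. The usual gradient descent bound, with comparator $z_{j+1}$, gives

$$\sum_{t\in\text{block }j}q_t(x_t)\le\langle\theta_j,z_{j+1}\rangle+\Big(\frac{L\tau}2+\frac1{4\eta}\Big)\|z_{j+1}-z_j\|^2+16\eta\tau_j.$$

The coefficient in parentheses is at most $1/(2\eta)$. By convexity and smoothness, the regret of round $t$ against $u$ is at most $q_t(x_t)-\langle h_t,u\rangle$. Applying (9) and summing bounds the cumulative regret by $1/(2\eta)+16\eta T=O(\sqrt T+LT/N)$. Use whichever method has the smaller bound. ∎

## V. Conclusion

In fixed dimension, the rate of ODCMD needs only logarithmically many values of the regularizer. For a fixed network and long horizons, the count $d^2\ln T$ is optimal up to a factor $\ln d$. In high dimension, polynomially many calls in $T$ are necessary even when each call solves a composite problem.

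Three questions remain. The first is the factor $\ln d$. The second is whether nearly $d\ln T$ calls suffice when each returns both a value and a subgradient. The third is the arithmetic cost: Algorithm 1 uses exact moments of explicit log-concave densities, and we have not analyzed its running time.

## Appendix A: Proof of Lemma 1

The potential is the logarithm of the characteristic function of a cone, familiar from interior-point theory [13]:

$$F(S,Q)=\ln\int_{\mathcal C(Q)}e^{-\langle S,\xi\rangle}d\xi=\ln\int_Q\int_0^\infty s^{n-1}e^{-sS(z)}\,ds\,dz.$$

If $F$ is finite, then $S\ge0$ on $Q\supseteq E$, and $e^F=(n-1)!\int_QS^{-n}$. Initially $S=\varepsilon$, and always $S\le\varepsilon+UT$ on $E$. So $F$ never falls more than $\Gamma$ below its initial value.

We use three facts about a real log-concave random variable $Z$ with mean $0$ and variance $1$ [14, Section 5]. Its density is at most $1$. It satisfies $\Pr(Z\ge0)\ge1/e$. It satisfies $\Pr(Z>s)\le e^{1-s}$ for $s\ge0$. The first two facts give

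$$\Pr(Z\ge1/4)>1/10.\tag{10}$$

The third, applied to $\pm Z$, gives $\mathbb E|Z|^j\le2e\,j!$. Hence, for $0\le s\le1/16$,

$$\mathbb Ee^{sZ}\le1+\frac{s^2}2+\frac{2es^3}{1-s}\le e^{s^2}.\tag{11}$$

Consider a phase that starts at $(S_0,Q)$ with finite potential $F_0$. Let $X$ have the density in Step 1. This density is log-concave, and so are its one-dimensional marginals. In particular, $\mu$ and $\Sigma\succ0$ exist.

*Tests.* Every tested point has the form $\xi=\mu+\Sigma v$ with $|v|\le1/4$. By (10), every closed halfspace containing $\xi$ has probability more than $1/10$. So $\xi$ is interior to $\mathcal C(Q)$ and the test is well defined. A failed test removes probability at least $1/10$, as in the approximate center-of-gravity method [15].

*Segments.* During a segment, $\delta$ is a nonnegative combination of offers. It is therefore nonnegative at the points of Step 2 and at $\mu-8\Sigma w$. This gives

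$$\langle\delta,\mu\rangle\ge\tfrac14\|\Sigma^{1/2}\delta\|_\infty\ge\frac{|\delta|}{4\sqrt n},\qquad\langle\delta,\mu\rangle\ge8\,\delta^\top\Sigma w.$$

Averaging the two bounds,

$$\langle\delta,\mu\rangle\ge2|w+\delta|^2-2|w|^2+|\delta|\Big(\frac1{8\sqrt n}-2|\delta|\Big).$$

The last term is nonnegative throughout the segment, and equals $1/(512n)$ at its end. Let $W=S-S_0$, and let $J$ be the number of segments completed so far in the phase. Summing over segments shows that, at every moment of the phase,

$$\langle W,\mu\rangle\ge2|W|^2+\frac J{512n},\qquad|W|\le\frac1{16}.\tag{12}$$

*Decrease of the potential.* By (11) and (12),

$$F(S,Q)-F_0=\ln\mathbb Ee^{-\langle W,X\rangle}\le-\langle W,\mu\rangle+|W|^2\le-|W|^2-\frac J{512n}.$$

So the potential stays finite. If the phase ends without a cut, then $|W|\ge1/32$, and the decrease is at least $2^{-10}+J/(512n)$.

If the phase ends with a cut to $Q'$, then $|W|<1/32$. The Cauchy–Schwarz inequality, (11) and (12) give

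$$e^{F(S,Q')-F_0}=\mathbb E\big[e^{-\langle W,X\rangle}\mathbf 1_{\mathcal C(Q')}(X)\big]\le\sqrt{0.9}\;e^{-\langle W,\mu\rangle+2|W|^2}\le\sqrt{0.9}\;e^{-J/(512n)}.$$

The decrease is again at least $2^{-10}+J/(512n)$.

Consequently, at most $2^{10}\Gamma$ phases and $512n\Gamma$ segments are ever completed. A phase makes at most $2n+J+1$ tests and one cut. An offer that is not accepted in full completes a segment. All the claims follow. ∎

## Appendix B: Proof of Lemma 2

Since $\bar r(v)\ge-H$ and $\|p\|_*\le G_r$, we have $a\ge-2H$ on $\mathcal K$. So Lemma 1 applies with $U=4H$. Also $E\supseteq\mathcal K\times[H,2H]$, so the volume ratio is at most $3$ and $\Gamma=O(d\Lambda)$. In particular every round terminates, and its accepted weights sum to one.

Consider one offer. Inequality (3), the three-point identity and $r(v)\le\bar r(v)$ give

$$\langle g,v-u\rangle+r(v)-a(u)\le\frac{V_\omega(u,x)-V_\omega(u,v)-V_\omega(v,x)}\eta.$$

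Taking $u=x$ in (3) gives $\|v-x\|\le\eta G/\sigma$.

Average both inequalities over the offers of the round, with their accepted weights. The norm and the functions $r$, $V_\omega(u,\cdot)$ and $V_\omega(\cdot,x)$ are convex. We obtain the bound on $\|y-x\|$, and (5) with

$$\mathcal E_{i,t}(u)=\sum\lambda\,\big(a(u)-r(u)\big).$$

By Lemma 1, $\sum_t\mathcal E_{i,t}(u)=\varepsilon-S(u,r(u))\le\varepsilon$.

It remains to produce the cuts. Suppose that a test fails at $(u,h)$, so $u\in\operatorname{int}\mathcal K$ and $\gamma:=r(u)-h>0$. Any affine $b\le r$ on $\mathcal K$ with $b(u)>h$ gives the cut $\chi(u',h')=b(u')-h'$. One subgradient at $u$ supplies such a $b$. This proves the counts in Theorem 1(a).

For part (b), we use finite differences at a random point, as in [5]. Choose $\varrho>0$ so that the cube $u+[-2\varrho,2\varrho]^d$ lies in $\mathcal K$ and $G_r\|z-u\|\le\gamma/4$ on it. Draw $z$ uniformly from $u+[-\varrho,\varrho]^d$. For a step $0<s\le\varrho$, compute

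$$p_l^+=\frac{r(z+se_l)-r(z)}s,\qquad p_l^-=\frac{r(z)-r(z-se_l)}s,\qquad\Delta=D_\infty\sum_l(p_l^+-p_l^-),$$

where $D_\infty$ is the $\ell_\infty$-diameter of $\mathcal K$. Every subgradient at $z$ lies coordinatewise between $p^-$ and $p^+$. Hence

$$b(u')=r(z)+\langle p^+,u'-z\rangle-\Delta$$

satisfies $b\le r$ on $\mathcal K$ and $b(u)\ge r(u)-\gamma/2-2\Delta$. It gives a cut whenever the observed $\Delta$ is less than $\gamma/4$.

Now $p_l^-(z)=p_l^+(z-se_l)$, and the laws of $z$ and $z-se_l$ have total variation distance $s/(2\varrho)$. Thus $\mathbb E(p_l^+-p_l^-)\le G_r\|e_l\|s/\varrho$. Choose $s$ so that $\mathbb E\Delta\le\gamma/8$, and repeat until $\Delta<\gamma/4$. By Markov's inequality, the expected number of trials is at most two. Each trial uses $2d+1$ values, and there are $O(d\Lambda)$ cuts. ∎

## Appendix C: Proof of Lemma 3

Fix the algorithm's seed, and assume that it makes exactly $q$ queries $(p_t,z_t)$. Strengthen the oracle so that it reveals the least maximizing index $i$ together with $\langle a_i,p_t\rangle$. Extend the algorithm arbitrarily to impossible answer sequences. Put $\delta=k^{-11}$ and $\alpha=1/(8k^2)$.

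First let the $a_i$ be unconditioned Gaussians. Let $\mathcal A$ be the event that all their norms are at most $2\sqrt k$. Markov's inequality gives $\Pr(\mathcal A)\ge(3/4)^k$.

For a fixed sequence $\iota\in[k]^q$, simulate the algorithm with the answers $(\iota_t,\langle a_{\iota_t},p_t\rangle)$. Each answer is one linear measurement of one vector. Given the simulated transcript, the $a_i$ are therefore independent standard Gaussians on affine subspaces, of dimensions $k_i$ with $\sum_ik_i\ge k^2-q$.

Given the same transcript, consider the event that $\mathcal A$ holds and that $\iota$ is the true index sequence. It is an intersection $\bigcap_i\{a_i\in E_i\}$, because each condition compares a function of a single $a_i$ with a known number. Let $\pi_i$ be the conditional probability of $\{a_i\in E_i\}$.

The output is determined by the transcript. If all vectors except $a_i$ are fixed, then (6) confines $a_i$ to a ball of radius $\delta$, which has conditional probability at most $\delta^{k_i}$. So the conditional probability that the intersection and (6) both hold is at most $\delta^{k_i}\prod_{j\ne i}\pi_j$, for every $i$.

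If $\delta^{k_i}\le\alpha\pi_i$ for some $i$, this is at most $\alpha\prod_j\pi_j$. Otherwise $\prod_j\pi_j\le\alpha^{-k}\delta^{k^2-q}$. In both cases the probability is at most

$$\alpha\prod_j\pi_j+\alpha^{-k}\delta^{k^2-q}.$$

Take expectations, sum over the $k^q$ sequences, and divide by $\Pr(\mathcal A)$. Since $k\ge2$, the success probability is at most

$$\alpha+\Big(\frac{32k^2}{3}\Big)^kk^q\delta^{k^2-q}\le\alpha+k^{6k-5k^2}\le2\alpha=\frac1{4k^2}.\qquad∎$$
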